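\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\AM}{\sigma_{\rm AM}}
\newcommand{\QM}{\sigma_{\rm QM}}
\newcommand{\bAM}{\bar\sigma_{\rm AM}}
\newcommand{\bQM}{\bar\sigma_{\rm QM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Private Mean Estimation with Hidden Weights:\\ From Quadratic to Arithmetic Mean of Standard Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Gaussian noise is the standard way to release the mean of $n$ vectors in $\R^d$ under $(\varepsilon,\delta)$-differential privacy. The resulting error is proportional to the \emph{quadratic mean} $\QM$ of the principal standard deviations of the data. If the covariance is known, $\QM$ can be replaced by the \emph{arithmetic mean} $\AM$, which makes the sample complexity dimension-free. Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy (2024) left open what happens when the covariance is unknown. We settle this question for Gaussian data. Up to logarithmic factors, the minimax cost of privacy is
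\[
\frac{d}{\varepsilon n}\,\min\Big\{\QM,\ \AM\Big(1+\sqrt{\tfrac{d}{\varepsilon n}}\Big)\Big\}.
\]
Our improvement from quadratic to arithmetic mean parallels the one that Richt\'arik, Gasanov and Burlachenko (2024) developed for error feedback. We give the directions \emph{weights}, and then \emph{hide} the weights, obtaining a polynomial-time estimator that neither receives nor releases them. Its sample complexity has a term of order $d^{1/3}$, and we prove that this term is necessary. For diagonal covariances, we prove that the $d^{1/4}$ term of Dagan et al.\ is necessary as well.
\end{abstract}

\tableofcontents

\section{Introduction}

Machine learning models are often trained on records that must stay confidential, and much of this training reduces to averaging high-dimensional vectors such as features, gradients or client updates. These vectors are rarely isotropic. A few directions carry most of the variance, and one usually does not know which.

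The basic statistical form of the task is as follows. Given
\begin{equation}\label{eq:model}
X_1,\dots,X_n\overset{\rm iid}{\sim}\cN(\mu,\Sigma),\qquad \mu\in\R^d,
\end{equation}
find a private estimate $\hat\mu$ with small Euclidean error $\norm{\hat\mu-\mu}$. Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Sigma$, and put
\[
\AM:=\frac1d\sum_{j=1}^d\sigma_j,\qquad \QM:=\Big(\frac1d\sum_{j=1}^d\sigma_j^2\Big)^{1/2},\qquad \tau_k:=\sum_{j>k}\sigma_j^2 .
\]
We abbreviate $S:=\tr\Sigma^{1/2}=d\AM$ and $V:=\sqrt{\tr\Sigma}=\sqrt d\,\QM$. Then
\begin{equation}\label{eq:tail}
V\le S\le\sqrt d\,V,\qquad \tau_k\le\min\{V^2,\ S^2/k\},
\end{equation}
where the last bound uses $\sigma_{k+1}\le S/k$. The sample mean has error about $V/\sqrt n$. We call the additional error of a private estimator its \emph{privacy cost}. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors, and $C,c,C_0,C_1,\dots$ are positive absolute constants.

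\subsection{Differential privacy}

\begin{definition}[Differential privacy \cite{DMNS,DR}]
Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is \emph{$(\varepsilon,\delta)$-private} if its output laws on any two datasets that differ in one entry satisfy this relation.
\end{definition}

A typical private estimator discards outliers in the norm $\norm{z}_{W^{-1}}:=(z^\top W^{-1}z)^{1/2}$, averages the rest, and adds Gaussian noise with covariance proportional to $W$. Up to logarithms, this gives
\begin{equation}\label{eq:cost}
\text{privacy cost}=\frac1{\varepsilon n}\times\underbrace{\sqrt{\tr(\Sigma W^{-1})}}_{\text{radius of the data}}\times\underbrace{\sqrt{\tr W}}_{\text{size of the noise}}.
\end{equation}
Earlier work can be sorted by its choice of $W$. i) The choice $W=I$ costs $d\QM/(\varepsilon n)$ \cite{Friendly}, which is optimal for isotropic data \cite{BUV,KLSU}. ii) Estimators built for the Mahalanobis norm use $W\approx\Sigma$ \cite{BGSUZ,BHS,KDH}. They need $n\gtrsim d/\varepsilon$, and \eqref{eq:cost} is again $d\QM/(\varepsilon n)$. iii) The choice $W=\Sigma^{1/2}$ costs $d\AM/(\varepsilon n)$ \cite{PLAN,Dagan}, which can be $\sqrt d$ times smaller. Dagan et al.\ \cite{Dagan} proved that when $\Sigma$ is \emph{known}, the optimal sample complexity for error $\alpha$ is $\tilde\Theta(V^2/\alpha^2+S/(\alpha\varepsilon))$, with no dependence on $d$.

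For \emph{unknown} $\Sigma$, the best general bound we are aware of is also from \cite{Dagan}:
\begin{equation}\label{eq:dagan}
n=\tilde O\Big(\frac1\varepsilon+\frac{V^2}{\alpha^2}+\frac{S_{\rm diag}}{\alpha\varepsilon}+\frac{d^{1/4}}{\varepsilon}\Big(\frac{S_{\rm diag}}{\alpha}\Big)^{1/2}\Big),\qquad S_{\rm diag}:=\sum_{j=1}^d\sqrt{\Sigma_{jj}} .
\end{equation}
This leaves two gaps. First, it was not known whether any dependence on $d$ is needed. Second, $S_{\rm diag}$ depends on the basis. It equals $S$ for diagonal $\Sigma$, but a rotation can raise it to $d\QM$, and then \eqref{eq:dagan} gains nothing over $W=I$. Private subspace recovery \cite{SS} does not depend on the basis, but its dimension-free guarantees require a very large eigenvalue gap.

\subsection{Assumptions}

\begin{assumption}\label{as:data}
The data follow \eqref{eq:model} with $\Sigma\ne0$. The matrix $\Sigma$ may be singular, and no bound on $\mu$ is given.
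\end{assumption}

Assumption~\ref{as:data} is used only for accuracy. Privacy must hold on all datasets. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The lower bounds use one more condition.

\begin{assumption}\label{as:delta}
We have $\varepsilon n\ge1$ and $n\sqrt\delta\,\ln(2d)\le c_0$, where $c_0$ is a sufficiently small absolute constant.
\end{assumption}

\subsection{Summary of contributions}

We close both gaps. For unknown covariance with $\tr\Sigma^{1/2}\le S$ and $\tr\Sigma\le V^2$, and for polynomially small $\delta$, our bounds give the sample complexity
\begin{equation}\label{eq:main}
n=\tilde\Theta\Big(\frac{V^2}{\alpha^2}+\frac{S}{\alpha\varepsilon}+\frac1\varepsilon\min\Big\{\frac{\sqrt d\,V}{\alpha},\ d^{1/3}\Big(\frac S\alpha\Big)^{2/3}\Big\}\Big),\qquad \alpha\le cS .
\end{equation}
The results come in three parts:
\begin{itemize}
\item[i)] a polynomial-time estimator that knows nothing about $\Sigma$ and has privacy cost $\tilde O\big((S+\sqrt{d\tau_k})/(\varepsilon n)\big)$, where $k=\tilde\Theta(\varepsilon n)$ (Sections~\ref{sec:hidden} and~\ref{sec:free}, Theorems~\ref{thm:HW} and~\ref{thm:free});
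\item[ii)] a matching minimax lower bound, which shows that the known-covariance rate is unattainable in general (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}(a));
\item[iii)] a lower bound for diagonal covariances, which shows that the last term of \eqref{eq:dagan} is necessary (Theorem~\ref{thm:lower}(b)).
\end{itemize}
The lower bounds lose no logarithmic factors. We do not optimize the logarithms in the upper bounds, and we treat Gaussian data only.

\section{From Clones to Hidden Weights: The Story in Five Steps}

Richt\'arik, Gasanov and Burlachenko \cite{Reloaded} improved the rate of the error feedback method \textsf{EF21} from a quadratic to an arithmetic mean of smoothness constants. They cloned the worst clients, replaced the clones by weights, and finally removed the need to know the weights. Our presentation mirrors theirs, with directions in place of clients. Steps 1 and 2 recover known results, and Steps 3--5 are new.

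\subsection{Step 1: Cloning the coordinate with the largest variance}

\begin{example}
Let $d=100$ and let $\Sigma$ be diagonal, with $\sigma_1=100$ and $\sigma_j=1$ for $j>1$. For $W=I$, the product of the two square roots in \eqref{eq:cost} is $\sqrt{10099\cdot100}\approx1005$. Now replace the first coordinate $z_1$ of every data point by two clones equal to $z_1/2$. Estimate the mean in $\R^{101}$ with isotropic noise, and add up the two cloned outputs. The product falls to $\sqrt{5099\cdot101}\approx718$. With $100$ clones it falls to $199=S$.
\end{example}

\subsection{Step 2: From clones to weights}

If coordinate $j$ gets $N_j$ clones, the product becomes $(\sum_j\sigma_j^2/N_j)^{1/2}(\sum_jN_j)^{1/2}$. Up to normalization, this is the function minimized in \cite{Reloaded}. Their choice $N_j=\lceil\sigma_j/\AM\rceil$ makes it at most $\sqrt2\,S$.

The clones need not be created. Adding up $N_j$ independent noises is the same as using $W={\rm Diag}(N_1,\dots,N_d)$. In an arbitrary basis, and after rescaling, the weights are
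\begin{equation}\label{eq:ideal}
W\approx S\,\Sigma^{1/2}+\frac{S^2}{d}I .
\end{equation}
The first term is the weighting of \cite{PLAN,Dagan}. The second comes from rounding up, which leaves every direction at least one copy. This floor is unimportant when $\Sigma$ is known. When $\Sigma$ is unknown, it protects the directions that the sample cannot resolve.

\subsection{Step 3: From known weights to hidden weights}\label{sec:hidden}

We now compute the weights from the data and use them to draw a single noise vector, without publishing them. That vector still carries information about the weights, so one record must have little influence on them. We therefore modify \eqref{eq:ideal} so that only about $k\approx\varepsilon n$ directions rise above the floor. Set
\begin{equation}\label{eq:par}
N:=\lfloor n/3\rfloor,\quad \Lambda:=\ln\frac4\delta,\quad K:=2\Big\lceil\frac{3\Lambda}{\varepsilon}\Big\rceil+1,\quad k:=\Big\lfloor\frac{N}{C_0K}\Big\rfloor,\quad \rho:=360\ln n,\quad \nu:=\frac{144\sqrt{\rho\Lambda}}{\varepsilon N},
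\end{equation}
where $C_0\ge1100$ is a sufficiently large absolute constant. Group the sample into \emph{records} $(x_i,y_i)$, $i\in[N]$, with $x_i:=X_{3i}$ and $y_i:=(X_{3i-1}-X_{3i-2})/\sqrt2$. For a scalar $s>0$ and a set $G\subseteq[N]$, define
\begin{equation}\label{eq:phi}
A_G:=\frac{s^2}{dk}I+\frac1N\sum_{i\in G}y_iy_i^\top,\qquad W_G:=\varphi(A_G),\qquad \varphi(a):=\Big(\frac1{ka}+\frac1{s\sqrt a}\Big)^{-1}.
\end{equation}
A direction with a large standard deviation $\sigma$ receives weight about $s\sigma$. When $k\le d$, a direction with a small one receives weight about $s^2/d$. These are the two terms of \eqref{eq:ideal}, with $s$ in place of $S$.

To obtain privacy on all datasets, we must remove outliers in a stable way. We borrow the ladder of largest good subsets, and the averaging along it, from Brown, Hopkins and Smith \cite{BHS}. Condition (b) below is in the spirit of \cite{Friendly}, and the final test is an instance of propose-test-release \cite{DL}. Shaping noise by an unreleased empirical covariance goes back to \cite{BGSUZ}. What is new is the map \eqref{eq:phi}, which yields the arithmetic mean and works for $n\ll d$.

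\begin{definition}[Good sets]\label{def:good}
Let $\ell\in\{0,\dots,2K\}$. A set $G\subseteq[N]$ is \emph{$\ell$-good} if every $i\in G$ satisfies
\begin{itemize}
\item[(a)] $y_i^\top A_G^{-1}y_i\le N/(42K-\ell)$;
\item[(b)] $\norm{x_i-x_j}^2_{W_G^{-1}}\le 42K\rho/(42K-\ell)$ for at least $N-\ell$ indices $j\in G$.
\end{itemize}
\end{definition}

There is a unique largest $\ell$-good set $G_\ell$, possibly empty, and greedy deletion finds it (Lemma~\ref{lem:ladder}).

\begin{algorithm}[h]
\caption{\textsf{HW}: Mean Estimation with Hidden Weights}\label{alg:HW}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $X_1,\dots,X_n$; privacy parameters $\varepsilon,\delta$; scalar $s>0$
\STATE Compute $G_0\subseteq\dots\subseteq G_{2K}$ and $\ell^\star=\min(\{K\}\cup\{\ell:G_\ell\neq\emptyset\})$
\STATE Draw $\zeta\in\{0,\dots,K-1\}$ with $\Prob(\zeta=j)\propto\exp(-\frac\varepsilon3|j-\frac{K-1}2|)$; if $\zeta<\ell^\star$, stop and report failure
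\STATE Set $w_i=\frac1K\sum_{\ell=K+1}^{2K}\mathbf 1\{i\in G_\ell\}$ for all $i\in[N]$
\STATE Set $\mu_w=\sum_iw_ix_i/\sum_iw_i$, \ $A=\frac{s^2}{dk}I+\frac1N\sum_iw_iy_iy_i^\top$ \ and \ $W=\varphi(A)$
\STATE \textbf{Output:} $\hat\mu\sim\cN(\mu_w,\nu^2W)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Theory for \textsf{HW}}]\label{thm:HW}
Consider Algorithm~\ref{alg:HW} with the parameters \eqref{eq:par}, and assume that $k\ge\ln n\ge1$. For every $s>0$, the algorithm is $(\varepsilon,\delta)$-private. If Assumption~\ref{as:data} holds and
\[
s\ge S_k:=\max\{S,\sqrt{d\tau_k}\},
\]
then with probability at least $1-1/n$ the algorithm does not fail, and
\[
\norm{\hat\mu-\mu}\le C\Big(V\sqrt{\frac{\ln n}{n}}+\frac{s\,\Lambda\ln n}{\varepsilon n}\Big).
\]
\end{theorem}

\subsection{Step 4: Leaving the covariance to the analysis}\label{sec:free}

The only prior knowledge left in \textsf{HW} is the scalar $s$. By \eqref{eq:tail}, its ideal value $S_k$ lies in $[V,\sqrt d\,V]$, and $V$ is easy to estimate privately. Moreover, a value of $s$ that is too small is harmless: the algorithm either fails or is still accurate. We can therefore double $s$ until the algorithm succeeds. After this change, $\Sigma$ appears only in the proof.

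\begin{theorem}[\textbf{Theory without prior knowledge}]\label{thm:free}
Let $L:=\ln(2d)\ln(2d/\delta)$, let $n\ge3$ and $\varepsilon n\ge CL\ln n$, and put $k:=\lfloor\varepsilon n/(CL)\rfloor$. There is an $(\varepsilon,\delta)$-private estimator, whose only inputs are the data, $\varepsilon$ and $\delta$, such that under Assumption~\ref{as:data}, with probability at least $1-1/n$,
\begin{equation}\label{eq:upper}
\norm{\hat\mu-\mu}\le C\Big(V\sqrt{\frac{\ln n}{n}}+L\ln n\cdot\frac{S+\sqrt{d\tau_k}}{\varepsilon n}\Big).
\end{equation}
It uses polynomially many arithmetic operations, eigendecompositions and random draws. By \eqref{eq:tail}, its privacy cost is
\[
\tilde O\Big(\frac d{\varepsilon n}\min\Big\{\QM,\ \AM\Big(1+\sqrt{\tfrac d{\varepsilon n}}\Big)\Big\}\Big).
\]
\end{theorem}

\subsection{Step 5: Turning a chain of scales against the estimator}\label{sec:lower}

For \textsf{EF21}, not knowing the weights costs nothing. Here it has cost us the term $\sqrt{d\tau_k}$, and a chain of scales shows that no estimator avoids this in the worst case.

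Take a randomly oriented block of $C\varepsilon n$ directions with standard deviation $\sigma$. Give each direction two clones with standard deviation $\sigma/4$, give each of those two clones with standard deviation $\sigma/16$, and continue until the space is nearly full. (These clones are new, independent directions.) The sum $S$ at most doubles. Privacy forces an error of at least $\sigma$ in the first block. We show that a private estimator cannot tell a block from its clones, so it makes nearly the same error per direction in both. The squared error thus doubles with each generation.

Fix bounds $\bAM,\bQM>0$ with $\bQM/\sqrt d\le\bAM\le\bQM$. Let $\alpha_{\rm all}$ be the infimum of all $\alpha$ for which some $(\varepsilon,\delta)$-private estimator satisfies $\Prob(\norm{\hat\mu-\mu}\le\alpha)\ge2/3$ for every $\mu$ and every $\Sigma\neq0$ with $\AM\le\bAM$ and $\QM\le\bQM$. Define $\alpha_{\rm diag}$ in the same way, with $\Sigma$ restricted to diagonal matrices.

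\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
Let Assumption~\ref{as:delta} hold. Then
\begin{align*}
\text{\rm(a)}\qquad \alpha_{\rm all}&\ge c\Big(\bQM\sqrt{\frac dn}+\frac d{\varepsilon n}\min\Big\{\bQM,\ \bAM\Big(1+\sqrt{\frac d{\varepsilon n}}\Big)\Big\}\Big),\\
\text{\rm(b)}\qquad \alpha_{\rm diag}&\ge c\Big(\bQM\sqrt{\frac dn}+\frac d{\varepsilon n}\min\Big\{\bQM,\ \bAM\Big(1+\frac{\sqrt d}{\varepsilon n}\Big)\Big\}\Big).
\end{align*}
\end{theorem}

Part (a) matches Theorem~\ref{thm:free}, and solving for $n$ gives \eqref{eq:main}. Part (b) matches the better of \eqref{eq:dagan} and the choice $W=I$. So when $\bAM\ll\bQM$, the privacy cost reaches its known-covariance value at $\varepsilon n\approx\sqrt d$ if the eigenvectors are known, and only at $\varepsilon n\approx d$ if they are not.

The proofs use fingerprinting \cite{BUV} in its score-function form \cite{CWZ}. Related arguments give lower bounds for private PCA \cite{DTTZ} and private selection \cite{SU}. Our addition is the chain of scales, which carries the error from a few directions of large variance to a constant fraction of all directions.

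\section{Examples}

Table~\ref{tab} evaluates the bounds at constant error $\alpha$ for two spectra with $S=O(1)$. We take a basis in which all diagonal entries of $\Sigma$ are equal, so that $S_{\rm diag}=\sqrt d\,V$. By \eqref{eq:upper}, it suffices to have $\sqrt{d\tau_k}\lesssim k$ up to logarithms. In the first row $\tau_k=O(k^{1-2p})$, and in the second $\tau_k=O(e^{-2k})$. Neither spectrum has a large eigenvalue gap.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Spectrum & $W=I$ & Bound \eqref{eq:dagan} & Theorem~\ref{thm:free}\\ \hline
$\sigma_j=j^{-p}$, $p>1$ & $d^{1/2}$ & $d^{1/2}$ & $d^{1/(2p+1)}$\\
$\sigma_j=e^{-j}$ & $d^{1/2}$ & $d^{1/2}$ & $1$\\ \hline
\end{tabular}
\caption{Sufficient values of $\varepsilon n$ for unknown covariance, up to logarithmic factors.}\label{tab}
\end{table}

\appendix

\section{Basic Results and Lemmas}

\subsection{Gaussian concentration}

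Let $g_j$ be independent standard Gaussians, let $b$ be a real vector, and let $u\ge1$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:LM}
\textstyle\sum_jb_j(g_j^2-1)\le2\norm b\sqrt u+2\norm b_\infty u .
\end{equation}
This is the bound of \cite{LM}. It holds for coefficients of either sign because $\ln\E e^{z(g_1^2-1)}\le z^2/(1-2|z|)$ for $|z|<1/2$. In particular, with probability at least $1-e^{-u}$, a vector $z\sim\cN(0,\Gamma)$ satisfies
\begin{equation}\label{eq:norm}
\norm z^2\le2\tr\Gamma+3u\norm\Gamma\le5u\tr\Gamma .
\end{equation}

\begin{lemma}[\cite{KL}]\label{lem:KL}
Let $z_1,\dots,z_N\sim\cN(0,\Gamma)$ be independent, with $\norm\Gamma\le1$. Let $u\ge1$ and $\tr\Gamma+u\le N$. With probability at least $1-e^{-u}$, we have $\|\frac1N\sum_iz_iz_i^\top-\Gamma\|\le C\sqrt{(\tr\Gamma+u)/N}$.
\end{lemma}

\subsection{The weight map}

For positive definite $A,B$, let $\dist(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_F$. This is the shortest-path metric for the length element $\|A^{-1/2}({\rm d}A)A^{-1/2}\|_F$ \cite[Chapter 6]{BhatiaPD}.

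\begin{lemma}\label{lem:phi}
For positive definite $A,B$, the function $\varphi$ in \eqref{eq:phi} has the following properties.
\begin{itemize}
\item[(i)] If $A\succeq\kappa B$ with $\kappa\in(0,1]$, then $\varphi(A)\succeq\kappa\varphi(B)$.
\item[(ii)] $\varphi(a+b)\le s\sqrt a+kb$ for all $a\ge0$ and $b>0$.
\item[(iii)] $\dist(\varphi(A),\varphi(B))\le\dist(A,B)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Inversion reverses the semidefinite order and the square root preserves it. Hence $A^{-1}\preceq\kappa^{-1}B^{-1}$ and $A^{-1/2}\preceq\kappa^{-1}B^{-1/2}$, which gives $\varphi(A)^{-1}\preceq\kappa^{-1}\varphi(B)^{-1}$.

(ii) The ratio $\varphi(a)/a$ is decreasing, so $\varphi$ is subadditive. Also, $\varphi(a)\le\min\{ka,s\sqrt a\}$.

(iii) It suffices to show that $\varphi$ does not increase the length element. Work in an eigenbasis of $A$, with eigenvalues $a_p$. By the Daleckii--Krein formula \cite[Chapter V]{BhatiaMA}, the differential of $\varphi$ multiplies entry $(p,q)$ by the divided difference of $\varphi$ at $a_p,a_q$. Entry $(p,q)$ of the normalized differential is therefore multiplied by
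\[
\frac{\varphi(a_p)-\varphi(a_q)}{a_p-a_q}\sqrt{\frac{a_pa_q}{\varphi(a_p)\varphi(a_q)}}=\frac{R^{1/2}-R^{-1/2}}{r^{1/2}-r^{-1/2}},\qquad r:=\frac{a_p}{a_q},\quad R:=\frac{\varphi(a_p)}{\varphi(a_q)} .
\]
If $r>1$, then $1\le R\le r$, so this factor lies in $[0,1]$. The cases $r<1$ and $r=1$ follow by symmetry and continuity.
\end{proof}

\subsection{Indistinguishable Gaussians}

We use four standard facts \cite{DR}. The relation $\approx_{\varepsilon,\delta}$ survives post-processing. Its parameters add under composition. If $P\approx_{\varepsilon,\delta}Q\approx_{\varepsilon,\delta}R$, then $P\approx_{2\varepsilon,(1+e^\varepsilon)\delta}R$. Finally, $P\approx_{\varepsilon,\delta}Q$ holds if $P(\ln\frac{{\rm d}P}{{\rm d}Q}>\varepsilon)\le\delta$ and the same is true with $P$ and $Q$ exchanged.

\begin{lemma}\label{lem:gauss}
Let $u\ge1$ and $\eta\le1$.
\begin{itemize}
\item[(i)] If $\norm{a-a'}_{W^{-1}}\le\eta$, then $\cN(a,W)\approx_{2\eta\sqrt u,\,e^{-u}}\cN(a',W)$.
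\item[(ii)] If $\dist(W,W')\le\eta$, then $\cN(a,W)\approx_{5\eta u,\,e^{-u}}\cN(a,W')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The log-likelihood ratio is Gaussian, with mean at most $\eta^2/2$ and variance at most $\eta^2$. It exceeds $\eta^2/2+\eta\sqrt{2u}\le2\eta\sqrt u$ with probability at most $e^{-u}$.

(ii) Let $e^{z_j}$ be the eigenvalues of $W^{1/2}W'^{-1}W^{1/2}$, so that $\norm z\le\eta$. Put $b_j:=e^{z_j}-1$. Under the first law, the log-likelihood ratio is distributed as
\[
\textstyle\frac12\sum_jb_j(g_j^2-1)+\frac12\sum_j(e^{z_j}-1-z_j).
\]
We have $\norm b\le2\eta$ and $e^{z_j}-1-z_j\le z_j^2$. By \eqref{eq:LM}, the ratio exceeds $4\eta u+\eta^2/2\le5\eta u$ with probability at most $e^{-u}$. Both arguments are symmetric in the two laws.
\end{proof}

\section{Proof of Theorem~\ref{thm:HW} (Theory for HW)}

Fix two datasets that differ in one entry. Their records agree except possibly at one index $i_0$. Primes denote quantities computed from the second dataset. Since $k\ge1$, we have $N\ge C_0K$.

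\subsection{Three lemmas}

The first lemma adapts the argument of \cite{BHS} to Definition~\ref{def:good}.

\begin{lemma}[The ladder]\label{lem:ladder}
The largest $\ell$-good set $G_\ell$ exists and can be found by at most $N$ deletions. It is empty or has at least $N-\ell$ elements. For $\ell<2K$,
\begin{equation}\label{eq:interlace}
G_\ell\subseteq G_{\ell+1},\qquad G_\ell\setminus\{i_0\}\subseteq G'_{\ell+1}.
\end{equation}
Consequently, $|\ell^\star-\ell^{\star\prime}|\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}(i), an index that satisfies (a) and (b) in a set also satisfies them in every superset. So a union of $\ell$-good sets is $\ell$-good, and $G_\ell$ exists. For the same reason, an index that violates a condition in a superset of $G_\ell$ does not belong to $G_\ell$. Starting from $[N]$ and deleting violators one at a time therefore ends at $G_\ell$. The size bound follows from (b). The first inclusion holds because both conditions weaken as $\ell$ grows.

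Let $G$ be $\ell$-good and $i_0\in G$. Condition (a) gives $y_{i_0}y_{i_0}^\top/N\preceq A_G/(42K-\ell)$, so
\[
A_{G\setminus\{i_0\}}\succeq\frac{42K-\ell-1}{42K-\ell}\,A_G .
\]
By Lemma~\ref{lem:phi}(i), the same inequality holds with $W$ in place of $A$. Each index also loses at most one neighbor in (b). Hence $G\setminus\{i_0\}$ is $(\ell+1)$-good, and this is also true if $i_0\notin G$. This property does not involve record $i_0$, which proves the second inclusion.

If $\ell^\star<K$, then $|G_{\ell^\star}|\ge2$, so $G'_{\ell^\star+1}\ne\emptyset$. Thus $\ell^{\star\prime}\le\ell^\star+1$ in all cases, and the reverse inequality follows by symmetry.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
If $\ell^\star<K$ and $\ell^{\star\prime}<K$, then
\[
\dist(W,W')\le\frac2{5K},\qquad\norm{\mu_w-\mu'_w}_{W^{-1}}\le\frac{24\sqrt\rho}N .
\]
\end{lemma}

\begin{proof}
Put $\bar w_i:=\min\{w_i,w_i'\}$ for $i\ne i_0$, and $\bar w_{i_0}:=0$. Let $\bar A$ and $\bar\mu$ be given by line 5 of Algorithm~\ref{alg:HW} with $\bar w$ in place of $w$. They are the same for both datasets.

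For $i\ne i_0$, \eqref{eq:interlace} gives
\[
w_i'\ge\frac1K\sum_{\ell=K}^{2K-1}\mathbf 1\{i\in G_\ell\}=w_i-\frac1K\mathbf 1\{i\in G_{2K}\setminus G_K\}.
\]
Since $|G_K|\ge N-K$, it follows that
\begin{equation}\label{eq:mass}
\textstyle\sum_i(w_i-\bar w_i)\le2 .
\end{equation}

Let $\theta:=1/(40K)$. Each $i\in G_{2K}$ satisfies $y_iy_i^\top/N\preceq\theta A_{G_{2K}}$, and $w_i=1$ on $G_K$. Therefore
\begin{equation}\label{eq:half}
A\succeq A_{G_K}\succeq(1-K\theta)A_{G_{2K}}\succeq\tfrac12A_{G_{2K}} .
\end{equation}
So $y_i^\top A^{-1}y_i\le2\theta N$ for all $i\in G_{2K}$, and $G_{2K}$ contains the support of $w$. By \eqref{eq:mass}, the positive semidefinite matrix $E:=A^{-1/2}(A-\bar A)A^{-1/2}$ has trace at most $4\theta\le1/2$. This gives
\[
\dist(A,\bar A)=\norm{\log(I-E)}_F\le2\tr E\le8\theta .
\]
The same bound holds for $A'$. The triangle inequality and Lemma~\ref{lem:phi}(iii) now give $\dist(W,W')\le16\theta=2/(5K)$.

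Since $4K<N$, any two indices $i,j\in G_{2K}$ have a common neighbor in the sense of (b). Thus $\norm{x_i-x_j}^2_{W_{G_{2K}}^{-1}}\le8\rho$. By \eqref{eq:half} and Lemma~\ref{lem:phi}(i), we get $\norm{x_i-x_j}_{W^{-1}}\le4\sqrt\rho$. The point $\bar\mu$ is a convex combination of the $x_j$ with $j\in G_{2K}$, so
\[
\norm{\mu_w-\bar\mu}_{W^{-1}}=\frac{\norm{\sum_i(w_i-\bar w_i)(x_i-\bar\mu)}_{W^{-1}}}{\sum_iw_i}\overset{\eqref{eq:mass}}{\le}\frac{8\sqrt\rho}{N-K}\le\frac{11\sqrt\rho}N .
\]
Likewise, $\norm{\mu'_w-\bar\mu}_{W'^{-1}}\le11\sqrt\rho/N$. The two norms differ by a factor of at most $e^{8\theta}\le1.1$, and the second claim follows.
\end{proof}

\begin{lemma}[Gaussian samples]\label{lem:acc}
Let Assumption~\ref{as:data} hold. There is an event of probability at least $1-1/(2n)$, determined by the sample and not depending on $s$, on which the following statements hold.
\begin{itemize}
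\item[(i)] For every $s\ge S_k$, we have $\ell^\star=0$.
\item[(ii)] For every $s>0$ with $\ell^\star<K$,
\[
\tr W\le4\max\{s,S_k\}^2,\qquad\norm{\mu_w-\mu}\le CV\sqrt{\ln n}\,\Big(\frac1{\sqrt N}+\frac KN\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
First take $s=S_k$, and put $B:=\Sigma+\frac{S_k^2}{dk}I$. Splitting the spectrum at index $k$ gives
\[
\tr(\Sigma B^{-1})\le k+\frac{dk\tau_k}{S_k^2}\le2k,\qquad
\tr(\Sigma\varphi(B)^{-1})=\frac{\tr(\Sigma B^{-1})}{k}+\frac{\tr(\Sigma B^{-1/2})}{S_k}\le2+\frac S{S_k}\le3 .
\]
The second bound is where the arithmetic mean enters. Take $u=3\ln n\le3k$. Apply Lemma~\ref{lem:KL} to the vectors $B^{-1/2}y_i$, and apply \eqref{eq:norm} repeatedly. If $C_0$ is large enough, then with probability at least $1-(n+2)n^{-3}\ge1-1/(2n)$, for all $i\in[N]$,
\begin{gather}
\tfrac12B\preceq A_{[N]}\preceq2B,\qquad y_i^\top B^{-1}y_i\le13k,\qquad\norm{x_i-\mu}^2_{\varphi(B)^{-1}}\le45\ln n,\label{eq:event1}\\
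\norm{x_i-\mu}^2\le15V^2\ln n,\qquad\Big\|\frac1N\sum_jx_j-\mu\Big\|^2\le\frac{15V^2\ln n}{N}.\label{eq:event2}
\end{gather}
This is the required event.

(i) By \eqref{eq:event1} and Lemma~\ref{lem:phi}(i), all $i,j$ satisfy
\[
y_i^\top A_{[N]}^{-1}y_i\le26k\le\frac N{42K},\qquad\norm{x_i-x_j}^2_{W_{[N]}^{-1}}\le2\cdot4\cdot45\ln n=\rho .
\]
So $[N]$ is $0$-good for $s=S_k$. Increasing $s$ increases both $A_{[N]}$ and $W_{[N]}$, so $[N]$ remains $0$-good.

(ii) By \eqref{eq:event1}, $\frac1N\sum_iy_iy_i^\top\preceq2\Sigma+\frac{S_k^2}{dk}I$. For any $s$ we therefore have $A\preceq2\Sigma+\frac{S_k^2+s^2}{dk}I$. Lemma~\ref{lem:phi}(i) and (ii) give
\[
\tr W\le\sqrt2\,sS+S_k^2+s^2\le4\max\{s,S_k\}^2 .
\]
Finally, $\sum_i(1-w_i)\le K$, and
\[
\mu_w-\mu=\frac{\sum_i(x_i-\mu)-\sum_i(1-w_i)(x_i-\mu)}{\sum_iw_i}.
\]
The bound on $\norm{\mu_w-\mu}$ follows from \eqref{eq:event2}.
\end{proof}

\subsection{Main result}

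\begin{proof}[Proof of Theorem~\ref{thm:HW}]
\emph{Privacy.} Each endpoint of the range of $\zeta$ has probability at most $e^{-\Lambda}=\delta/4$. Adjacent values have probabilities within a factor $e^{\varepsilon/3}$ of each other. By Lemma~\ref{lem:ladder}, the laws of $\zeta-\ell^\star$ and $\zeta-\ell^{\star\prime}$ are thus related by $\approx_{\varepsilon/3,\delta/4}$.

If one of $\ell^\star,\ell^{\star\prime}$ equals $K$, then that run always fails. The other run fails with probability at least $1-\delta/4$, so the privacy inequalities hold.

Otherwise Lemma~\ref{lem:stable} applies. Use Lemma~\ref{lem:gauss} with $u=\Lambda$, taking $\eta=24\sqrt\rho/(N\nu)=\varepsilon/(6\sqrt\Lambda)$ in part (i) and $\eta=2/(5K)$ in part (ii). Since $K\ge6\Lambda/\varepsilon$, we obtain
\[
\cN(\mu_w,\nu^2W)\approx_{\varepsilon/3,\delta/4}\cN(\mu_w',\nu^2W)\approx_{\varepsilon/3,\delta/4}\cN(\mu'_w,\nu^2W').
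\]
The output is a function of $\zeta-\ell^\star$ and the independent Gaussian draw. The total parameters are $\varepsilon$ and $(2+e^{1/3})\delta/4\le\delta$.

\emph{Accuracy.} On the event of Lemma~\ref{lem:acc}, we have $\ell^\star=0$, so the algorithm does not fail. By \eqref{eq:norm}, $\norm{\hat\mu-\mu_w}^2\le15\nu^2\ln n\cdot\tr W$ except with probability $n^{-3}$. Now apply Lemma~\ref{lem:acc}(ii), together with $K\le C\Lambda/\varepsilon$ and $V\le S_k\le s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free} (Theory without Prior Knowledge)}

\subsection{A lemma}

We estimate the scale as in \cite{KV}, using the stable histogram \cite{BNS}. Given $N$ items and countably many bins, this $(\varepsilon,\delta)$-private procedure releases all bin counts with error at most $C\ln(N/(\beta\delta))/\varepsilon$, with probability at least $1-\beta$. It only processes the nonempty bins.

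\begin{lemma}\label{lem:scale}
Let $\varepsilon n\ge C\ln(n/\delta)$. There is an $(\varepsilon/2,\delta/2)$-private estimate $\hat V>0$ such that, under Assumption~\ref{as:data}, $10^{-8}V\le\hat V\le V$ with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
Let $Q:=\norm{y_1}^2/V^2$. Then $\E Q=1$, and for $z>0$,
\[
\textstyle\E e^{-zQ}=\prod_j(1+2z\sigma_j^2/V^2)^{-1/2}\le(1+2z)^{-1/2}.
\]
Taking $z=1/(2\eta)$ gives $\Prob(Q\le\eta)\le\sqrt{e\eta}$. Together with Markov's inequality, this shows that $\norm{y_1}\in[V/100,100V]$ with probability at least $0.98$. By Hoeffding's inequality, at least $0.9N$ of the norms $\norm{y_i}$ lie in this interval, except with probability $n^{-3}$.

Apply the stable histogram to these norms, with parameters $(\varepsilon/2,\delta/2)$, $\beta=n^{-3}$, and bins $[10^{4j},10^{4j+4})$, $j\in\mathbb Z$. The interval meets two bins. One of them has count at least $0.45N$, while every bin that misses the interval has count at most $0.1N$. The histogram error is below $0.1N$, so the bin with the largest released count meets the interval. Let $\hat V$ be its left endpoint divided by $100$. If no bin is released, set $\hat V=1$.
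\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Compute $\hat V$ and let $J:=\lceil\log_2(10^8\sqrt d)\rceil$. For $j=0,\dots,J$, run \textsf{HW} with $s=2^j\hat V$ and privacy parameters $(\frac{\varepsilon}{2(J+1)},\frac{\delta}{2(J+1)})$. Return the output of the first run that does not fail, or $0$ if all runs fail. By composition, this is $(\varepsilon,\delta)$-private.

All runs share the same parameters \eqref{eq:par}, with $K=O(L/\varepsilon)$. Denote their value of $k$ by $k'$. If the constant in the theorem is large enough, then $k'\ge\max\{k,\ln n\}$.

Suppose that the events of Lemmas~\ref{lem:acc} and~\ref{lem:scale} hold. Since $V\le S_{k'}\le\sqrt d\,V$, some grid value lies in $[S_{k'},2S_{k'}]$. By Lemma~\ref{lem:acc}(i), that run cannot fail. So the returned run has $s\le2S_{k'}$ and $\ell^\star<K$, and Lemma~\ref{lem:acc}(ii) applies to it. Its standard Gaussian draw is independent of the sample and of all the tests. As in the proof of Theorem~\ref{thm:HW}, its error is at most
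\[
C\Big(V\sqrt{\frac{\ln n}n}+L\ln n\cdot\frac{S_{k'}}{\varepsilon n}\Big),
\]
except with probability $n^{-3}$. Since $\tau_{k'}\le\tau_k$, this gives \eqref{eq:upper}. The exceptional probabilities add up to at most $1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

In this section, $m:=\varepsilon n\ge1$ and $\gamma:=n\sqrt\delta\le c_0/\ln(2d)$. We write $\bar S:=d\bAM$ and $\bar V:=\sqrt d\,\bQM$, so that $\bar V\le\bar S\le\sqrt d\,\bar V$. The letter $Y$ denotes the output of an $(\varepsilon,\delta)$-private algorithm.

We place a prior on the parameters and integrate by parts in them, holding the data and $Y$ fixed. This is valid because the law of $Y$ given the data does not depend on the parameters, our test functions and their derivatives are bounded, and all scores are integrable.

\subsection{Three lemmas}

The first two lemmas are versions of standard fingerprinting arguments \cite{KLSU,CWZ}.

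\begin{lemma}[Fingerprinting]\label{lem:finger}
Let $\vartheta$ be a random parameter. Given $\vartheta$, let $\tilde X,X_1,\dots,X_n$ be iid, and let $Y$ be computed from $X_1,\dots,X_n$. Suppose that a function $T$ satisfies
\[
\E[T(\vartheta,y,\tilde X)\mid\vartheta]=0\ \text{ for all }y,\qquad|T(\vartheta,y,x)|\le B(\vartheta,x),\qquad\E B(\vartheta,\tilde X)^2\le b^2 .
\]
Then, with $T_i:=T(\vartheta,Y,X_i)$ and $\tilde T:=T(\vartheta,Y,\tilde X)$,
\[
\sum_{i=1}^n\E T_i\le2m\,\E|\tilde T|+4\gamma b .
\]
\end{lemma}

\begin{proof}
Let $Y^{(i)}$ be the output when $X_i$ is replaced by $\tilde X$. Then $T(\vartheta,Y^{(i)},X_i)$ has the law of $\tilde T$. By privacy, the laws of $T_i$ and $\tilde T$ are related by $\approx_{\varepsilon,\delta}$. Combining this with Chebyshev's inequality gives, for $u>0$,
\begin{align*}
\Prob(T_i>u)&\le e^\varepsilon\,\Prob(\tilde T>u)+\min\{\delta,b^2/u^2\},\\
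\Prob(T_i<-u)&\ge e^{-\varepsilon}\,\Prob(\tilde T<-u)-\min\{\delta,b^2/u^2\}.
\end{align*}
The minimum integrates to $2b\sqrt\delta$ over $u>0$. The positive and negative parts of $\tilde T$ both have mean $\E|\tilde T|/2$. Hence $\E T_i\le\sinh(\varepsilon)\E|\tilde T|+4b\sqrt\delta$, and $\sinh\varepsilon\le2\varepsilon$.
\end{proof}

\begin{lemma}[Error in one block]\label{lem:block}
Let $\mu\sim\cN(0,\sigma^2hI_h)$ and $X_i=\mu+\sigma Z_i$, with independent $Z_i\sim\cN(0,I_h)$. For every $r>0$,
\[
\Prob(\norm{Y-\mu}\le r\sigma)\le\frac{3r(3m+4\gamma\sqrt h)}h .
\]
\end{lemma}

\begin{proof}
Put $e:=(Y-\mu)/\sigma$ and $v(e):=e/\sqrt{r^2+\norm e^2}$. Then $\norm v\le1$, and
\[
{\rm div}\,v(e)\ge\frac{hr^2}{(r^2+\norm e^2)^{3/2}}\ge\frac h{3r}\mathbf 1\{\norm e\le r\}.
\]
Integration by parts in $\mu$ gives
\[
\E\,{\rm div}\,v(e)=\sum_i\E\langle v(e),Z_i\rangle-\frac{\E\langle v(e),\mu\rangle}{\sigma h}.
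\]
The last term is at most $1\le m$ in absolute value. Apply Lemma~\ref{lem:finger} to $T=\langle v(e),Z\rangle$, for which $\E|\tilde T|\le1$ and $b=\sqrt h$.
\end{proof}

The next lemma says that a private output cannot favor a block over its clones.

\begin{lemma}[A block and its clones]\label{lem:rot}
Let $U$ be Haar distributed on the orthogonal group of $\R^{3h}$, and let $D={\rm Diag}(4I_h,I_{2h})$. Let $X_i=UDZ_i$, with independent $Z_i\sim\cN(0,I_{3h})$. Suppose that $\norm Y=1$, and put $e:=U^\top Y$ and $t:=\sum_{a\le h}e_a^2$. Then
\[
\E\big|t-\tfrac13\big|\le\frac2{\sqrt h}+\frac{2m}h+4\gamma .
\]
\end{lemma}

\begin{proof}
Let $\psi(t):=(t-\frac13)/\sqrt{(t-\frac13)^2+1/h}$. Then
\[
|\psi|\le1,\qquad0\le\psi'\le\sqrt h,\qquad(t-\tfrac13)\psi(t)\ge|t-\tfrac13|-1/\sqrt h .
\]
For $a\le h<a'$, let $\partial$ be the derivative along the rotation of the columns $u_a,u_{a'}$ of $U$ with $\partial u_a=u_{a'}$ and $\partial u_{a'}=-u_a$. Then $\partial e_a=e_{a'}$, $\partial e_{a'}=-e_a$ and $\partial t=2e_ae_{a'}$. The log-likelihood of $X_i$ is $-\frac12\|D^{-1}U^\top X_i\|^2$ plus a constant, and its derivative is $\frac{15}4Z_{ia}Z_{ia'}$. Haar measure is invariant under this rotation. Integrating by parts against $\psi(t)e_ae_{a'}$ therefore gives
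\[
\E\Big[2\psi'(t)e_a^2e_{a'}^2+\psi(t)(e_{a'}^2-e_a^2)+\frac{15}4\sum_i\psi(t)e_ae_{a'}Z_{ia}Z_{ia'}\Big]=0 .
\]
Summing over all pairs $a\le h<a'$ yields
\[
3h\,\E\big[(t-\tfrac13)\psi(t)\big]=2\,\E[\psi'(t)t(1-t)]+\frac{15}4\sum_i\E T_i,
\]
where $T:=\psi(t)\big(\sum_{a\le h}e_aZ_a\big)\big(\sum_{a'>h}e_{a'}Z_{a'}\big)$. Since $\sqrt{t(1-t)}\le\frac12$, Lemma~\ref{lem:finger} applies with $\E|\tilde T|\le\frac12$ and $b=h/\sqrt2$. Thus
\[
3h\Big(\E|t-\tfrac13|-\frac1{\sqrt h}\Big)\le\frac{\sqrt h}2+\frac{15}4\big(m+2\sqrt2\,\gamma h\big),
\]
which implies the claim.
\end{proof}

\subsection{Unknown eigenvectors}

\begin{lemma}\label{lem:all}
If $d\ge k:=\lceil C_1m\rceil$, where $C_1$ is sufficiently large, then $\alpha_{\rm all}\ge c\,\frac{\sqrt d}m\min\{\bar V,\bar S/\sqrt m\}$.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $J$ be the largest integer with $(2^{J+1}-1)k\le d$. Then $2^J>d/(4k)$ and $J\le2\ln(2d)$. Let $U$ be a Haar distributed orthogonal $d\times d$ matrix. Let $E_0,\dots,E_J$ be the spans of consecutive blocks of its columns, with $\dim E_j=2^jk$, and let $\Pi_j$ be the projection onto $E_j$. Put
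\[
\Sigma:=\sum_{j=0}^J16^{-j}\sigma^2\,\Pi_j,\qquad\sigma:=\min\Big\{\frac{\bar S}{2k},\frac{\bar V}{2\sqrt k}\Big\},\qquad\mu\sim\cN(0,\sigma^2kI_d),
\]
with $\mu$ independent of $U$. Then $\tr\Sigma^{1/2}\le2k\sigma\le\bar S$ and $\tr\Sigma\le\frac87k\sigma^2\le\bar V^2$. Write $X_i=\mu+UDZ_i$, where $D$ is the diagonal matrix of standard deviations and the $Z_i$ are standard Gaussian. Let $r_j:=\norm{\Pi_j(Y-\mu)}$.

\emph{The first block.} Condition on $U$, and on the components of $\mu$ and of the data that are orthogonal to $E_0$. Then $\Pi_0Y$ is a private function of the remaining components. Lemma~\ref{lem:block} with $h=k$ and $r=1$ gives
\begin{equation}\label{eq:first}
\Prob(r_0\le\sigma)\le\frac{9m}k+\frac{12\gamma}{\sqrt k}\le0.1 .
\end{equation}

\emph{From one generation to the next.} Fix $j<J$ and let $t_j:=r_j^2/(r_j^2+r_{j+1}^2)$, with $t_j:=1/3$ if the denominator vanishes. We may write $U=U_0\,{\rm Diag}(I,O,I)$, where $U_0$ and $O$ are independent and Haar distributed, and $O$ acts on blocks $j$ and $j+1$. Condition on $\mu$, on $U_0$, and on the coordinates of the $Z_i$ outside these two blocks. This fixes the space $E_j\oplus E_{j+1}$.

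Each $X_i$ is now a fixed function of a vector that follows the model of Lemma~\ref{lem:rot}, with $h=2^jk$ and rotation $O$. Project $Y-\mu$ onto $E_j\oplus E_{j+1}$, express the result in the basis given by $U_0$, and normalize it. If the projection is zero, use a fixed unit vector. This is a private unit vector, and its statistic $t$ equals $t_j$ whenever the projection is nonzero. Lemma~\ref{lem:rot} therefore bounds $\E|t_j-\frac13|$. Summing over $j$,
\[
\E\sum_{j<J}|t_j-\tfrac13|\le\frac7{\sqrt k}+\frac{4m}k+4\gamma J\le\frac1{300},
\]
provided that $C_1$ is large and $c_0$ is small.

\emph{Conclusion.} By Markov's inequality and \eqref{eq:first}, with probability at least $0.8$ we have both $r_0>\sigma$ and $\sum_j|t_j-\frac13|\le\frac1{30}$. Whenever $r_j>0$, convexity of $t\mapsto1/t$ gives
\[
\frac{r_{j+1}^2}{r_j^2}=\frac1{t_j}-1\ge2\Big(1-\frac92\big|t_j-\tfrac13\big|\Big).
\]
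On the event above, all $r_j$ are thus positive, and
\[
\norm{Y-\mu}^2\ge r_J^2\ge2^J\Big(1-\frac9{60}\Big)r_0^2>\frac{\sigma^2d}{5k}.
\]
This has probability at least $0.8$ under the prior, and hence for some fixed $(\mu,\Sigma)$ in the class. Substituting $\sigma$ and $k$ completes the proof.
\end{proof}

\subsection{Diagonal covariances}

For diagonal matrices, we use a continuum of scales in place of the generations.

\begin{lemma}\label{lem:diag}
If $d\ge k:=\lceil C_2m^2\rceil$, where $C_2$ is sufficiently large, then $\alpha_{\rm diag}\ge c\,\frac{\sqrt d}m\min\{\bar V,\bar S/m\}$.
\end{lemma}

\begin{proof}
We work in units of $\sigma:=\min\{\bar S/(10k),\bar V/\sqrt{10k}\}$. Put $p:=k/d\le1$. Independently for each $a\in[d]$, draw $t_a$ uniformly from $[1,1+1/p]$ and draw $\mu_a\sim\cN(0,k^2)$. Let $X_{ia}=\mu_a+t_a^{-2}Z_{ia}$, where the $Z_{ia}$ are independent standard Gaussians. We have
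\begin{equation}\label{eq:moment}
\E\sum_at_a^{-2}\le dp\int_1^\infty t^{-2}\,{\rm d}t=k .
\end{equation}
So with probability at least $0.9$, $\sum_at_a^{-4}\le\sum_at_a^{-2}\le10k$, and then the covariance belongs to the class.

Let $e_a:=Y_a-\mu_a$, $g(e):=1/(1+e^2)$ and $F(t):=\min\{t-1,1\}-p(t-1)$. On $[1,1+1/p]$, the function $F$ takes values in $[0,1]$ and vanishes at both endpoints. Almost everywhere, $F'(t)=\mathbf 1\{t\le2\}-p$. The score of $X_i$ with respect to $t_a$ is $\frac2{t_a}(1-Z_{ia}^2)$. Integrating by parts in $t_a$ against $g(e_a)F(t_a)$ gives
\[
p\,\E g(e_a)=\E[g(e_a)\mathbf 1\{t_a\le2\}]+\sum_i\E\Big[\frac{2g(e_a)F(t_a)}{t_a}(1-Z_{ia}^2)\Big].
\]
Integrating by parts in $\mu_a$ against $\mathbf 1\{t_a\le2\}\arctan e_a$ gives
\[
\E[g(e_a)\mathbf 1\{t_a\le2\}]=\E\Big[\mathbf 1\{t_a\le2\}\arctan(e_a)\Big(\sum_it_a^2Z_{ia}-\frac{\mu_a}{k^2}\Big)\Big].
\]
The term containing $\mu_a/k^2$ is at most $2p/k$ in absolute value. Combining the two identities and summing over $a$, we get
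\begin{equation}\label{eq:diag}
\frac kd\sum_a\E g(e_a)\le2+\sum_i\E T_i,\qquad T:=\sum_a\big(\xi_a(1-Z_a^2)+\eta_aZ_a\big),
\end{equation}
where $\xi_a:=2g(e_a)F(t_a)/t_a$ and $\eta_a:=\mathbf 1\{t_a\le2\}\,t_a^2\arctan e_a$.

We have $|\xi_a|\le2/t_a$ and $|\eta_a|\le13/t_a$. The variables $1-Z_a^2$ and $Z_a$ are uncorrelated, with variances $2$ and $1$. Hence \eqref{eq:moment} gives $\E|\tilde T|\le\sqrt{177k}\le14\sqrt k$.

As an envelope, take $B:=\sum_a(2|1-Z_a^2|+13|Z_a|)/t_a$. Given the $t_a$, its $L^2$ norm is at most $16\sum_a1/t_a$. The sum $\sum_a1/t_a$ has mean at most $k\ln(2d)$ and, by \eqref{eq:moment}, variance at most $k$. So we may take $b=48k\ln(2d)$. Lemma~\ref{lem:finger} and \eqref{eq:diag} now yield
\[
\frac1d\sum_a\E g(e_a)\le\frac2k+\frac{28m}{\sqrt k}+192\gamma\ln(2d)\le\frac1{40},
\]
provided that $C_2$ is large and $c_0$ is small.

Since $g\ge\frac12$ on $[-1,1]$, the expected fraction of coordinates with $|e_a|\le1$ is at most $1/20$. With probability at least $0.9$, this fraction is below $1/2$. Therefore, with probability at least $0.8$, the covariance is in the class and the error, in the original units, exceeds $\sigma\sqrt{d/2}$. Some fixed parameter in the class has the same failure probability or a larger one. Substituting $\sigma$ and $k$ completes the proof.
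\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Clearly, $\alpha_{\rm all}\ge\alpha_{\rm diag}$. We bound the three terms separately.

\emph{Sampling error.} Take $\Sigma={\rm Diag}(\bar V^2,0,\dots,0)$ and two means that differ by $\bar V/(2\sqrt n)$ in the first coordinate. By Pinsker's inequality, the two sample laws have total variation distance at most $1/4$. They cannot be distinguished with success probability $2/3$ under both. Thus $\alpha_{\rm diag}\ge\bar V/(4\sqrt n)$.

\emph{The term $\bar S/m$.} Let $h:=\lceil\bar S^2/\bar V^2\rceil\le d$. Suppose first that $h\le\lceil C_2m^2\rceil$. Give the first $h$ coordinates standard deviation $\bar S/h$, and the others standard deviation zero. This covariance is in the class. Lemma~\ref{lem:block} with $r=h/(18m+24\gamma\sqrt h)$ shows that the error exceeds $r\bar S/h\ge c\bar S/m$ with probability at least $1/2$.

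If instead $h>\lceil C_2m^2\rceil$, then Lemma~\ref{lem:diag} applies and $\bar S\ge m\bar V$. It gives $\alpha_{\rm diag}\ge c\sqrt d\,\bar V/m$. Since $\sqrt d\,\bar V\ge\bar S$, in both cases
\begin{equation}\label{eq:Sm}
\alpha_{\rm diag}\ge c\,\bar S/m .
\end{equation}

\emph{The dimension-dependent terms.} If $d$ is below the threshold of Lemma~\ref{lem:all} or Lemma~\ref{lem:diag}, the bound claimed in that lemma is $O(\bar S/m)$, so it follows from \eqref{eq:Sm} after decreasing $c$. Both bounds therefore hold for every $d$. Altogether,
\begin{align*}
\alpha_{\rm all}&\ge c\Big(\frac{\bar V}{\sqrt n}+\frac{\bar S}m+\frac{\sqrt d}m\min\Big\{\bar V,\frac{\bar S}{\sqrt m}\Big\}\Big),\\
\alpha_{\rm diag}&\ge c\Big(\frac{\bar V}{\sqrt n}+\frac{\bar S}m+\frac{\sqrt d}m\min\Big\{\bar V,\frac{\bar S}m\Big\}\Big).
\end{align*}
Substituting $\bar S=d\bAM$, $\bar V=\sqrt d\,\bQM$ and $m=\varepsilon n$ gives (a) and (b).
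\end{proof}

\end{document}
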